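# Noisy Self-training Forgets Every Log-Concave Spurious Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training is known to remove Gaussian spurious features from a linear classifier when the classes are well separated and the initial classifier is already accurate. We show that, once the inputs are perturbed by Gaussian noise, none of these hypotheses is needed. We study repeated pseudo-labeling in which the students may be arbitrary functions. For every signal distribution, every source classifier and every independent log-concave spurious feature, reliance on that feature after $t$ rounds, averaged over the decision threshold, is $O(1/t)$. It is exponentially small if the feature is strongly log-concave. For scalar features we prove the converse, so log-concavity exactly characterizes what is always forgotten. The same argument shows that self-training becomes invariant to continuous rotational symmetries of bounded data. On separated log-concave mixtures, we find a sharp condition under which a source classifier barely better than chance reaches a constant multiple of the Bayes error. We also treat imperfect students and, for Gaussian spurious features, any number of classes.

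## 1 Introduction

A classifier trained in one domain often uses features that are unrelated to the label in another. Chen, Wei, Kumar and Ma [6] showed that unlabeled target data can repair this. They write the input as $(x_1,x_2)$, where the spurious part $x_2$ is independent of the signal $x_1$ and the label in the target domain. They prove that self-training drives the weights on $x_2$ to zero under four restrictions:

1. The classifier is linear.
2. The spurious feature is Gaussian.
3. The signal is a separated mixture of log-concave, log-smooth distributions.
4. The source classifier is confident and makes little use of $x_2$.

Their experiments use neural networks and non-Gaussian features, and suggest a much more general effect. This leaves a basic question. Which features does self-training remove when the classifier is free to be any function?

We answer it for self-training with input noise, an idealized form of Noisy Student [23] and FixMatch [19]. In each round the teacher labels one noisy view of each input, the student learns to predict that label from another view, and the student's output is thresholded at a level $\theta$ to give the next teacher. The noise is isotropic and may be arbitrarily small, so it carries no information about which features are spurious.

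Our main result (Theorem 3.1) is that this procedure forgets every independent log-concave feature, at an optimal rate, on average over $\theta$. It assumes nothing about the signal or the source classifier. Theorem 3.2 shows that no other scalar feature has this property. Theorem 3.3 extends the result to nuisance variables, such as hue, that act by rotation and do not occupy their own coordinates.

A constant classifier also ignores spurious features, so we prove an accuracy guarantee as well. On separated mixtures, any source classifier that beats chance on each component is boosted to near the Bayes error, provided its inconsistency under noise lies below an explicit, optimal constant (Theorem 3.4). Students need only have small excess risk, and their errors do not accumulate over rounds (Theorem 3.5). Theorem 3.6 treats multiclass problems by a different method.

### 1.1 Related Work

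**Theory of self-training.** The closest work is [6]. It analyzes gradient descent without input noise, so our results do not formally contain its theorem. Frei et al. [9] turn weak linear classifiers into near-optimal ones on isotropic mixtures, and Wu et al. [22] study repeated self-training for linear regression with Gaussian covariates. For nonlinear classifiers, Wei et al. [21] bound the error of minimizers of consistency-regularized objectives under expansion and separation assumptions; see also [4, 13]. Those results control a single fit. Our main theorem controls the whole iteration, and gives invariance even when the classes overlap and the source classifier is poor.

**Irrelevant Gaussian features.** Tsikouras et al. [20] show that second-order stationary points of smooth networks with weight decay ignore independent Gaussian inputs. Ruan et al. [17] prove a related statement for a kernel model. Both arguments use identities specific to the Gaussian distribution.

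**Threshold dynamics.** Alternating smoothing and thresholding is the scheme of Merriman, Bence and Osher [15]. We borrow its comparison principle, the practice of evolving a nested family of sets at once [8], and the energy of Esedoğlu and Otto [7]. Our results are in the spirit of the absence of stable patterns in convex domains [5, 14] and of generic convergence in monotone systems [10]. The multiclass argument was suggested by Huisken's monotonicity formula [11].

**Log-concave measures.** We use a transport bound of Khudiakova, Maas and Pedrotti [12], the isoperimetric inequality of Bakry and Ledoux [1], and a log-concave version of Borell's noise stability theorem [2].

## 2 Setup

**Model.** A target input is $X=(X_1,X_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}=\mathbb R^d$, where $d_1=0$ is allowed. A classifier is a Borel map $h:\mathbb R^d\to\{0,1\}$. The source domain enters only through a source classifier $h_0$.

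For $\alpha\ge0$, a distribution is *$\alpha$-log-concave* if it has a density $e^{-W}$ on some affine subspace, with $W(x)-\alpha\|x\|^2/2$ convex and possibly infinite. The case $\alpha=0$ is ordinary log-concavity. We write $\Phi$ for the standard normal distribution function and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$.

**Noisy views.** Fix $\sigma>0$. The student sees $V=X+\sigma\xi$ and the teacher sees $U=X+\sigma\xi'$, where $\xi,\xi'$ are independent standard Gaussians. The conditional laws of $X$ and $U$ given $V=v$ are
$$\pi_v(dx)\propto\varphi_\sigma(v-x)\Pr(X\in dx),\qquad K_v=\pi_v*\mathcal N(0,\sigma^2I).$$
Among all functions, the student that minimizes the square or cross-entropy loss against the pseudo-labels $h(U)$ is $Kh(v)=\int h\,dK_v$.

**Pseudo-labeling.** With threshold $\theta\in\mathbb R$, self-training is the iteration
$$h_0^\theta=h_0,\qquad h_{t+1}^\theta=\mathbf 1\{Kh_t^\theta>\theta\}.\tag{2.1}$$
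Without noise, an unrestricted student would simply copy its teacher. The iteration commutes with rotations, so our results also hold when the split $(X_1,X_2)$ is hidden by an unknown rotation.

**Imperfect students.** An *$\eta$-accurate run* starts from $\hat h_0=h_0$ and obtains $\hat h_{t+1}$ by thresholding at $\theta$, with arbitrary tie-breaking, some function $\hat g_{t+1}$ with
$$\mathbb E\,|\hat g_{t+1}(V)-K\hat h_t(V)|\le\eta .$$
Any model, such as a neural network, qualifies if its square loss is within $\eta^2$ of the optimum over all functions.

**Reliance and inconsistency.** Let $V_2'$ be an independent copy of $V_2$. Define
$$\mathrm{Rel}(h)=\Pr[h(V_1,V_2)\ne h(V_1,V_2')],\qquad \mathrm{Inc}(h)=\Pr[h(U)\neq h(V)].$$
For a linear classifier with unit weight vector $w$, we have $\mathrm{Inc}=\mathbb E[2\Phi(w^\top X/\sigma)\Phi(-w^\top X/\sigma)]$. Inconsistency is thus the counterpart of the entropy objective of [6].

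Let $\langle f,g\rangle=\mathbb E f(V)g(V)$ and $F(x)=\mathbb Eh(x+\sigma\xi)$. The operator $K$ is self-adjoint, and Jensen's inequality gives, for square-integrable $h$,
$$\langle h,Kh\rangle=\mathbb EF(X)^2\ge\langle Kh,Kh\rangle .\tag{2.2}$$

Throughout, we set
$$\rho=\frac1{1+\alpha\sigma^2},\qquad S_t=\sum_{j=0}^{t-1}\rho^{-j}\ \ge\ \max\{t,(1+\alpha\sigma^2)^{t-1}\}.$$

## 3 Overview of Main Results

### 3.1 Failure cases of self-training

Three examples determine the form of our statements. They are verified in Section E.

**Example 3.1 (An exceptional threshold).** Let $X_2\sim\mathcal N(0,1)$ and $h_0=\mathbf 1\{x_2>0\}$. At $\theta=1/2$ this classifier never changes. At every other threshold its boundary moves off to infinity. A theorem about all source classifiers must therefore exclude some thresholds.

**Example 3.2 (A clustered spurious feature).** Let $X_2$ be uniform on $\{-1,1\}$, let $\sigma$ be small, and take the same $h_0$. The reliance stays bounded away from zero for every $\theta\in[1/4,3/4]$. Some assumption on the shape of the spurious distribution is needed.

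**Example 3.3 (Beating chance is not enough for accuracy).** Let $X\sim\mathcal N(0,1/\alpha)$ form a single class. There are source classifiers with error below $1/2$ and inconsistency arbitrarily close to $\arccos(\rho)/\pi$ whose error stays above $0.49$ forever at $\theta=1/2$.

### 3.2 Log-concave spurious features

**Assumption 3.1.** $X_2$ is independent of $X_1$ and is $\alpha$-log-concave for some $\alpha\ge0$.

This covers Gaussian, Laplace and exponential features, and uniform distributions on convex bodies. Let $s^2$ be the supremum of $\operatorname{Var}f(X_2)$ over 1-Lipschitz $f$. Then $s^2\le\operatorname{tr}\operatorname{Cov}(X_2)<\infty$, and $s^2\le1/\alpha$ by the Brascamp–Lieb inequality [3].

**Theorem 3.1 (Main result).** *Under Assumption 3.1, for every distribution of $X_1$, every source classifier, every $t\ge1$ and all $x_1,x_2,x_2'$,*
$$\int_0^1\big|h_t^\theta(x_1,x_2)-h_t^\theta(x_1,x_2')\big|\,d\theta\le\frac{\|x_2-x_2'\|}{2\sigma S_t}.\tag{3.1}$$
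*Moreover,*
$$\int_0^1\mathrm{Rel}(h_t^\theta)\,d\theta\le\frac{\sqrt{1+s^2/\sigma^2}}{S_t}.\tag{3.2}$$

It therefore suffices to draw the threshold once, uniformly from a short interval around $1/2$. The expected reliance is then $O(1/t)$. If $\alpha>0$, it decays exponentially, with constants independent of the dimension.

The bound (3.1) is pointwise, so it also applies to clean inputs and to any later shift in the distribution of $x_2$. For all $t$ and all $\alpha\sigma^2\le1$, it is optimal up to a factor of 4 (Section E). The proof also covers a teacher that sees clean inputs, and soft pseudo-labels (Remark A.1).

Call a distribution $\nu$ *removable* if $\int_0^1\mathrm{Rel}(h_t^\theta)\,d\theta\to0$ whenever $X_2\sim\nu$ is independent of $X_1$, for every $\sigma>0$, every distribution of $X_1$ and every source classifier.

**Theorem 3.2 (Characterization).** *A distribution on $\mathbb R$ is removable if and only if it is log-concave. If it is not, there are a noise level, a source classifier and an open interval of thresholds for which the reliance stays above a positive constant, whatever the distribution of $X_1$.*

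The next result needs no splitting into signal and spurious coordinates.

**Theorem 3.3 (Symmetries).** *Suppose $\|X\|\le R$, and let $A$ be a skew-symmetric matrix such that $e^{rA}X$ has the same law as $X$ for all $r\in\mathbb R$. Then for every source classifier, every $t\ge1$ and all $x,r$,*
$$\int_0^1\big|h_t^\theta(e^{rA}x)-h_t^\theta(x)\big|\,d\theta\le\frac{R\,|r|\,\|A\|_{\rm op}}{2\sigma t}.$$

For instance, if rotating the colors of an image about the gray axis preserves the target distribution, self-training learns to ignore hue. The algorithm is never told about the rotation.

Labels appear in none of these theorems. An independent log-concave factor is erased even when it is informative, so accuracy requires a separate assumption.

### 3.3 Accuracy and imperfect students

**Assumption 3.2 (Mixture).** $X$ is a finite mixture of $\alpha$-log-concave distributions with $\alpha>0$ and weights $\tau_j\ge\tau>0$. The label $Y\in\{0,1\}$ is a function of the component index $J$.

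The condition on $X$ holds if $X_1$ is such a mixture and Assumption 3.1 holds. No smoothness or linear separability is required. Let $\mathrm{err}(h)=\Pr[h(V)\ne Y]$, and let $\beta$ be the Bayes error for predicting $J$ from $V$. With one component per class, $\beta$ is the smallest possible value of $\mathrm{err}$.

**Assumption 3.3 (Source classifier).** For some $\zeta>0$ and every component $j$,
$$\Pr[h_0(V)\neq Y\mid J=j]<\tfrac12,\qquad\Pr[h_0(U)\ne h_0(V)\mid J=j]\le\frac{\arccos\rho}{\pi}-\zeta .$$

A component with error $a$ has inconsistency at most $2a(1-a)$. When $\alpha\sigma^2=1$, for example, 80% accuracy on each component is enough. A sufficiently consistent classifier needs only to beat chance.

For $\gamma\in(0,1)$, define $a_\gamma=(\gamma^2/8)^{1+2/(\alpha\sigma^2)}$.

**Theorem 3.4 (Accuracy).** *Suppose Assumptions 3.2 and 3.3 hold, and let $\gamma=\zeta/8$. If $|\theta-1/2|\le\gamma$ and $2\beta+\eta\le\tau\gamma a_\gamma/8$, then every $\eta$-accurate run satisfies*
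$$\mathrm{err}(\hat h_t)\le12\beta+6\eta+2^{T-t}\qquad\text{for all }t\ge T,$$
*where $T$ is the least positive integer with $S_T\ge2\sqrt{1+1/(\alpha\sigma^2)}\,/(\gamma a_\gamma)$.*

The theorem allows $\theta=1/2$, and none of its constants depends on the dimension. By Example 3.3, the constant $\arccos(\rho)/\pi$ cannot be increased. We have not optimized the requirement on $\beta$ and $\eta$.

The removal of spurious features also tolerates imperfect students. This needs neither separation nor an accurate source classifier.

**Theorem 3.5 (Errors do not accumulate).** *Suppose Assumptions 3.1 and 3.2 hold. Let $\epsilon\in(0,1)$ and $\eta\le\tau\epsilon a_\epsilon/4$. For any measurable family $(\hat h_t^\theta)$ of $\eta$-accurate runs and all $t\ge1$,*
$$\int_0^1\mathrm{Rel}(\hat h_t^\theta)\,d\theta\le\frac{\sqrt{1+1/(\alpha\sigma^2)}}{S_t}+5\epsilon .$$

Section C.4 gives an explicit student that is $\eta$-accurate for $t$ rounds, with probability $1-\delta$, using $O(\eta^{-2}(C_0^2+\log(t/\delta)))$ unlabeled samples per round. The constant $C_0$ of this particular student can be exponential in $d$.

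**Special case: many classes and Gaussian spurious features.** With $k$ classes, let classifiers take values in the standard basis of $\mathbb R^k$. Set $g_{t+1}=Kh_t$, and let $h_{t+1}$ select the largest coordinate of $g_{t+1}$, breaking ties by smallest index. There is no threshold to randomize. Instead we start from $h_0(\cdot+b)$, where $b\sim\mathcal N(0,\omega^2I)$ is drawn once and $\omega>0$ may be tiny.

**Theorem 3.6.** *Let $X_2\sim\mathcal N(0,\Sigma)$ be independent of $X_1$, with $\Sigma\succ0$ and $\alpha=1/\|\Sigma\|_{\rm op}$. Let $t_0\ge1$ be an integer with $\omega^2\rho^{-2t_0}\ge\sigma^2+1/\alpha$. For every $k$, every distribution of $X_1$ and every source classifier,*
$$\sum_{t>t_0}\mathbb E\,\big\|g_t(V_1,V_2)-g_t(V_1,V_2')\big\|^2\le\frac{16}{(1-\rho^2)^2},$$
*where the expectation includes $b$.*

In particular, for almost every shift, the dependence of the predicted probabilities on the spurious feature tends to zero.

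## 4 Overview of Analysis

The reliance of a single run need not decrease, as Example 3.1 shows. We therefore compare runs with different thresholds. We ask how far the threshold must be lowered to make up for a change in the spurious feature, and show that this amount shrinks in every round.

Let $\Delta:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ be symmetric and Borel. It measures the size of a nuisance change, and is infinite when the signal changes.

**Lemma 4.1.** *Let $\rho\in(0,1]$ and $\ell>0$. Suppose that whenever $\Delta(v,v')\le r<\infty$:*

1. *for each $\lambda\in[0,1]$ there is $v''$ with $\Delta(v,v'')\le\lambda r$ and $\Delta(v'',v')\le(1-\lambda)r$;*
2. *$K_v$ and $K_{v'}$ have a coupling $(U,U')$ with $\Delta(U,U')\le\rho r$ almost surely;*
3. *$\mathrm{TV}(K_v,K_{v'})\le\ell r$.*

*Put $L_t=\ell/\sum_{j<t}\rho^{-j}$. Then for all $t\ge1$, $\theta\in\mathbb R$ and $\Delta(v,v')\le r<\infty$,*
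$$h_t^\theta(v)\le h_t^{\theta-L_tr}(v').\tag{4.1}$$

Lowering the threshold helps twice: the teacher gives more positive labels, and the student needs fewer of them. We split the move from $v$ to $v'$ into two legs. The first effect pays for one leg through the coupling, and the second pays for the other through the total variation bound. This gives the recursion
$$\frac1{L_{t+1}}=\frac1{\rho L_t}+\frac1\ell .\tag{4.2}$$
The last term forces $L_t\to0$ even when $\rho=1$, which is why we can treat features with no curvature. The coupling leaves the signal fixed, so its distribution plays no role.

**Accuracy.** Within one mixture component, the entire input is a log-concave spurious feature. Theorem 3.1 therefore makes the classifier nearly constant there, and it remains to show that the constant is correct. Self-training decreases an energy close to $\mathrm{Inc}/2$. A classifier that splits the component in half has inconsistency at least $\arccos(\rho)/\pi$, so the majority label cannot flip.

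**Imperfect students.** We trap an imperfect run between two exact runs with nearby thresholds, outside a small set. Small-set expansion halves the effect of that set in each round, so old errors die out.

**Many classes.** There is no comparison principle here. However, after a change of variables, the random shift amounts to making the two views of the spurious feature more correlated in each round. This raises their agreement by an amount proportional to the current dependence on that feature, and agreement cannot exceed one.

## 5 Conclusion

With input noise, self-training removes spurious features regardless of the signal distribution and the source classifier. The relevant condition is log-concavity of the feature itself, and for scalar features it is exact. Separation and a good initialization are used only to ensure that the resulting classifier is accurate.

We have treated each student as an approximate risk minimizer, and have not analyzed the optimization within a round. We also leave open whether the multiclass result extends to all log-concave features, and which distributions are removable in dimension two or more.

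## A Proofs for Theorems 3.1 and 3.3

### A.1 Proof of Lemma 4.1

For $t=1$, condition 3 gives $Kh_0(v)-\theta\le Kh_0(v')-(\theta-\ell r)$, which implies (4.1).

Assume (4.1) at time $t$. Put $\lambda=L_{t+1}/(\rho L_t)$ and $\theta'=\theta-L_{t+1}r$. The definition of $L_t$ gives (4.2), so $\lambda\in(0,1)$ and
$$L_t\rho\lambda=L_{t+1}=\ell(1-\lambda).$$
Choose $v''$ by condition 1. By condition 2, couple $U\sim K_v$ and $U''\sim K_{v''}$ so that $\Delta(U,U'')\le\rho\lambda r$. The induction hypothesis gives $h_t^\theta(U)\le h_t^{\theta'}(U'')$. Taking expectations and applying condition 3,
$$Kh_t^\theta(v)\le Kh_t^{\theta'}(v'')\le Kh_t^{\theta'}(v')+L_{t+1}r .$$
Thus $Kh_t^\theta(v)-\theta\le Kh_t^{\theta'}(v')-\theta'$, which proves (4.1) at time $t+1$. ∎

We record a consequence. By induction on $t$, $h_t^\theta(v)$ is jointly measurable in $(\theta,v)$ and nonincreasing in $\theta$. Put $u_t(v)=\int_0^1h_t^\theta(v)\,d\theta$. Integrating (4.1) gives $u_t(v)\le u_t(v')+L_tr$. Since $\Delta$ is symmetric and $\theta\mapsto h_t^\theta(v)$ is a monotone $\{0,1\}$-valued function,
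$$\int_0^1|h_t^\theta(v)-h_t^\theta(v')|\,d\theta=|u_t(v)-u_t(v')|\le L_t\,\Delta(v,v').\tag{A.1}$$

### A.2 Proof of Theorem 3.1

We use the following result [12, Proposition 1.1]. If $\pi$ is $\kappa$-log-concave with $\kappa>0$, and $\pi'=e^{-H}\pi$ is a probability measure with $H$ being $L$-Lipschitz, then $W_\infty(\pi,\pi')\le L/\kappa$. That is, some coupling keeps the two samples within distance $L/\kappa$ almost surely. We apply it within the affine hull of the support.

Let $\Delta(v,v')=\|v_2-v_2'\|$ if $v_1=v_1'$, and $\Delta(v,v')=\infty$ otherwise. Condition 1 of Lemma 4.1 is clear. Suppose $\Delta(v,v')\le r$.

By independence, $\pi_v$ and $\pi_{v'}$ are product measures with the same first factor. Their second factors $\pi,\pi'$ are $(\alpha+\sigma^{-2})$-log-concave, and
$$\log\frac{d\pi}{d\pi'}(x_2)=\frac{(v_2-v_2')^\top x_2}{\sigma^2}+\text{const}.$$
Hence they can be coupled within distance $(r/\sigma^2)/(\alpha+\sigma^{-2})=\rho r$. Using the same first coordinate and the same teacher noise for both samples gives condition 2.

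The means $\mu,\mu'$ of $\pi,\pi'$ are therefore within distance $\rho r$, so
$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\frac{(v_2-v_2')^\top(\mu-\mu')}{\sigma^2}\le\frac{r^2}{\sigma^2}.$$
Pinsker's inequality, applied to the smaller term, gives $\mathrm{TV}(\pi,\pi')\le r/(2\sigma)$. Adding noise cannot increase total variation, so condition 3 holds with $\ell=1/(2\sigma)$. Now (A.1) is (3.1).

For a 1-Lipschitz $f$, conditioning on $X_2$ and using the Gaussian Poincaré inequality gives $\operatorname{Var}f(V_2)\le\sigma^2+s^2$. By (A.1), $u_t(v_1,\cdot)$ is $L_t$-Lipschitz. Therefore
$$\int_0^1\mathrm{Rel}(h_t^\theta)\,d\theta=\mathbb E|u_t(V_1,V_2)-u_t(V_1,V_2')|\le L_t\sqrt{2(\sigma^2+s^2)},$$
which implies (3.2). ∎

**Remark A.1.** The proof does not use the level of the teacher's noise, which may be zero. The proof of Lemma 4.1 is also unchanged for soft labels $h_{t+1}^\theta=\psi(Kh_t^\theta-\theta)$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing. In that case $h_t^\theta(v)$ and $h_t^\theta(v')$ both lie between $h_t^{\theta+L_tr}(v)$ and $h_t^{\theta-L_tr}(v)$. Integrating gives (3.1) with an extra factor of 2.

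### A.3 Proof of Theorem 3.3

Let $\Delta(v,v')=\min\{|r|:v'=e^{rA}v\}$, with $\min\emptyset=\infty$. Condition 1 holds by moving along the orbit.

The matrix $O=e^{rA}$ is orthogonal and preserves the law of $X$. Hence $\pi_{Ov}$ and $K_{Ov}$ are the images of $\pi_v$ and $K_v$ under $O$. The coupling $(U,OU)$ gives condition 2 with $\rho=1$.

If $Z\sim\pi_v$, then $\|OZ-Z\|\le R|r|\|A\|_{\rm op}$. Two Gaussians with covariance $\sigma^2I$ and means $z,z'$ are within total variation $\|z-z'\|/(2\sigma)$. Thus condition 3 holds with $\ell=R\|A\|_{\rm op}/(2\sigma)$, and (A.1) completes the proof. ∎

## B Proof of Theorem 3.2

Log-concave distributions are removable by Theorem 3.1. For the converse, let $X_2\sim\nu$. By independence, classifiers that depend only on $x_2$ evolve under the one-dimensional kernel of $\nu$, which we again call $K$. Put $Q_\sigma(v)=K_v((v,\infty))\in(0,1)$ and $H_b=\mathbf 1\{x_2>b\}$.

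**Lemma B.1.** *Suppose $a<b$ and $Q_\sigma(a)<\theta<Q_\sigma(b)$. If $H_b\le h_0\le H_a$, then $H_b\le h_t^\theta\le H_a$ for all $t$. Consequently $\mathrm{Rel}(h_t^\theta)\ge2\Pr[V_2\le a]\Pr[V_2>b]>0$.*

*Proof.* The family $\pi_v$ has monotone likelihood ratio, so $KH_a$ and $KH_b$ are nondecreasing. Thus $KH_a(v)\le Q_\sigma(a)<\theta$ for $v\le a$, and $KH_b(v)\ge Q_\sigma(b)>\theta$ for $v>b$. The claim follows by induction, since $K$ preserves order. ∎

The theorem now follows from the next lemma.

**Lemma B.2.** *If $Q_\sigma$ is nonincreasing for every $\sigma>0$, then $\nu$ is log-concave.*

*Proof.* Let $\chi=\Phi(1-\Phi)/2$, $\chi_\sigma(z)=\chi(z/\sigma)/\sigma$ and $M=\int\chi>0$. We have $\chi'=(\frac12-\Phi)\varphi_1$ and $Q_\sigma(v)=\int\Phi((x-v)/\sigma)\,\pi_v(dx)$. Hence
$$Q_\sigma-\frac12=\sigma\,\frac{(\chi_\sigma*\nu)'}{\varphi_\sigma*\nu}.$$

Fix $c\in\mathbb R$. By hypothesis, the function $(\chi_\sigma*\nu)'-cM\,\varphi_\sigma*\nu$ is nonnegative to the left of some point of $[-\infty,\infty]$ and nonpositive to its right. As $\sigma\to0$, it converges in the sense of distributions to $M(\nu'-c\nu)$. Along a subsequence the points converge to some $x_c\in[-\infty,\infty]$. So $e^{-cx}\nu$ has a nondecreasing density on $(-\infty,x_c)$ and a nonincreasing density on $(x_c,\infty)$.

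Suppose $\nu$ has an atom at $x_*$. Then $x_c=x_*$ for every $c$. Letting $c\to-\infty$ shows that the density vanishes to the right of $x_*$, and letting $c\to\infty$ does the same on the left. So $\nu$ is a point mass, which is log-concave.

Otherwise $\nu$ has a unimodal density $q$, continuous outside a countable set. For continuity points $x<y<z$ and every $c$,
$$e^{-cy}q(y)\ge\min\{e^{-cx}q(x),\,e^{-cz}q(z)\}.$$
If $q(x),q(z)>0$, choose $c$ to make the two terms on the right equal. The inequality then says that $\log q(y)$ lies on or above the chord from $x$ to $z$. Thus $q$ agrees almost everywhere with a log-concave function. ∎

## C Proofs for Accuracy and Imperfect Students

Write $m=\alpha\sigma^2>0$.

### C.1 Noise stability

Let $\Lambda(a)$ be the probability that two standard Gaussians with correlation $\rho$ are both at most $\Phi^{-1}(a)$. Sheppard's formula and Gaussian hypercontractivity [16] give
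$$\Lambda(1/2)=\frac12-\frac{\arccos\rho}{2\pi},\qquad\Lambda(a)\le a^{2/(1+\rho)}=a^{1+m/(m+2)}.\tag{C.1}$$
For Gaussian $X$, the next lemma is Borell's theorem [2].

**Lemma C.1.** *If $X$ is $\alpha$-log-concave and $h:\mathbb R^d\to[0,1]$ has $\mathbb Eh(V)=a$, then $\langle h,Kh\rangle\le\Lambda(a)$.*

*Proof.* We may assume $0<a<1$, so that $F$ in (2.2) takes values in $(0,1)$. The function $G=\Phi^{-1}\circ F$ is $(1/\sigma)$-Lipschitz [18]. By [1], the closed $r$-neighborhood $B^r$ of a Borel set $B$ satisfies
$$\Pr[X\in B^r]\ge\Phi\big(\Phi^{-1}(\Pr[X\in B])+\sqrt\alpha\,r\big).$$
Let $q(z)$ be the lower $\Phi(z)$-quantile of $G(X)$. Taking $B=\{G\le q(z)\}$ gives $q(z+\sqrt\alpha\,r)\le q(z)+r/\sigma$. So $q$ is continuous and nondecreasing, while $q(z)-z/\sqrt m$ is nonincreasing.

Let $Z$ be standard Gaussian and $f=\Phi\circ q$, so that $f(Z)$ has the law of $F(X)$. Put $f_*(z)=\Phi(z/\sqrt m+b)$, with $b$ chosen so that $\mathbb Ef_*(Z)=a$. Then $f-f_*$ has mean zero, is nonnegative to the left of some $z_0$, and is nonpositive to its right. Since $f+f_*$ is nondecreasing,
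$$\mathbb E[f^2-f_*^2]=\mathbb E\big[(f-f_*)\big(f+f_*-f(z_0)-f_*(z_0)\big)\big]\le0 .$$
Finally, $\mathbb Ef_*^2=\Pr[Z_1-Z/\sqrt m\le b,\ Z_2-Z/\sqrt m\le b]$ for further independent standard Gaussians $Z_1,Z_2$. The two variables in this event have correlation $\rho$, and each is at most $b$ with probability $a$. So $\mathbb Ef_*^2=\Lambda(a)$. ∎

**Lemma C.2.** *Under Assumption 3.2, if a classifier $h$ has $a=\mathbb Eh(V)\le\tau a_\gamma$, then $\Pr[Kh(V)\ge\gamma/2]\le a/2$.*

*Proof.* The mean $a_j$ of $h$ on component $j$ is at most $a_\gamma$. By (2.2), Lemma C.1 and (C.1),
$$\langle Kh,Kh\rangle\le\mathbb EF(X)^2\le\sum_j\tau_ja_j^{1+m/(m+2)}\le a\gamma^2/8 .$$
Now apply Markov's inequality to $(Kh)^2$. ∎

### C.2 Proof of Theorem 3.5

**Lemma C.3.** *Under Assumption 3.2, let $\eta\le\tau\gamma a_\gamma/4$. For every $\eta$-accurate run with threshold $\theta$ and every $t$, the set $B_t$ on which $h_t^{\theta+\gamma}\le\hat h_t\le h_t^{\theta-\gamma}$ fails has $\Pr[V\in B_t]\le4\eta/\gamma$.*

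*Proof.* The set $B_0$ is empty. Consider a point where $|\hat g_{t+1}-K\hat h_t|<\gamma/2$ and $K\mathbf 1_{B_t}<\gamma/2$. There
$$Kh_t^{\theta+\gamma}-\gamma<\hat g_{t+1}<Kh_t^{\theta-\gamma}+\gamma,$$
so the point is not in $B_{t+1}$. By induction, $\Pr[V\in B_t]\le4\eta/\gamma\le\tau a_\gamma$. Markov's inequality and Lemma C.2 then give
$$\Pr[V\in B_{t+1}]\le\frac{2\eta}\gamma+\frac12\Pr[V\in B_t]\le\frac{4\eta}\gamma.\qquad∎$$

To prove Theorem 3.5, take $\gamma=\epsilon$. Then
$$\Pr[\hat h_t^\theta(V)\ne h_t^\theta(V)]\le a_\epsilon+\mathbb E\big[h_t^{\theta-\epsilon}(V)-h_t^{\theta+\epsilon}(V)\big].$$
The last term integrates over $\theta\in[0,1]$ to at most $2\epsilon$. Changing a classifier on a set of probability $p$ changes its reliance by at most $2p$. The theorem follows from (3.2), $s^2\le1/\alpha$ and $2a_\epsilon\le\epsilon$. ∎

### C.3 Proof of Theorem 3.4

Note that $\gamma=\zeta/8\le1/16$. We first treat one component.

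**Lemma C.4.** *Let $X$ be $\alpha$-log-concave, $\mathbb Eh_0(V)<1/2$, and $\mathrm{Inc}(h_0)\le\arccos(\rho)/\pi-8\gamma$. Then for $t\ge1$,*
$$\mathbb E\,h_t^{1/2-2\gamma}(V)\le\frac{\sqrt{1+1/m}}{\gamma S_t}.$$

*Proof.* Fix $\theta\in[1/2-3\gamma,1/2]$ and put $D=\arccos(\rho)/(2\pi)$. Following [7], define the energy
$$\mathcal E(h)=2\theta\langle h,1\rangle-\langle h,Kh\rangle .$$
Initially,
$$\mathcal E(h_0)=\tfrac12\mathrm{Inc}(h_0)+(2\theta-1)\langle h_0,1\rangle\le D-4\gamma .$$
By Lemma C.1 and (C.1), every $[0,1]$-valued $h$ with mean $1/2$ has $\mathcal E(h)\ge D-3\gamma$.

Write $h=h_t^\theta$ and $w=h_{t+1}^\theta-h$. By (2.1), $w\,(Kh-\theta)\ge0$ pointwise. So for $\lambda\in[0,1]$,
$$\mathcal E(h+\lambda w)-\mathcal E(h)=-2\lambda\langle w,Kh-\theta\rangle-\lambda^2\langle w,Kw\rangle\le0 .$$
The energy therefore stays at most $D-4\gamma$ along the piecewise linear path through the iterates, and the mean along this path never equals $1/2$. Hence $e_t(\theta)=\mathbb Eh_t^\theta(V)<1/2$ for all $t$.

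Now apply Theorem 3.1 with $d_1=0$. For these thresholds, $\mathrm{Rel}(h_t^\theta)=2e_t(\theta)(1-e_t(\theta))\ge e_t(\theta)$. Since $e_t$ is nonincreasing in $\theta$,
$$\gamma\,e_t(1/2-2\gamma)\le\int_{1/2-3\gamma}^{1/2-2\gamma}e_t(\theta)\,d\theta\le\frac{\sqrt{1+1/m}}{S_t}.\qquad∎$$

We now prove the theorem. Let $K^j$ be the kernel of component $j$ alone, and let $p_j(v)=\Pr[J=j\mid V=v]$. Then $Kh=\sum_jp_jK^jh$, so $|Kh-K^jh|\le1-p_j$ for every classifier $h$. Put
$$\eta_{t,j}=\mathbb E\big[\,|\hat g_{t+1}(V)-K^j\hat h_t(V)|\ \big|\ J=j\big].$$
Since $1-\sum_jp_j^2\le2(1-\max_jp_j)$,
$$\sum_j\tau_j\eta_{t,j}\le\eta+\mathbb E\Big[1-\sum_jp_j(V)^2\Big]\le\eta+2\beta.\tag{C.2}$$
In particular, the given run is a $(\gamma a_\gamma/8)$-accurate run for each component considered alone.

Fix $j$, and let $e_{t,j}$ be the error of $\hat h_t$ on that component. We may assume its label is 0, since otherwise we replace $(\hat h,\hat g,\theta)$ by $(1-\hat h,1-\hat g,1-\theta)$. Apply Lemmas C.3 and C.4 to this component, using $\theta-\gamma\ge1/2-2\gamma$. For $t\ge T$ they give
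$$e_{t,j}\le\frac{\sqrt{1+1/m}}{\gamma S_t}+\frac{a_\gamma}2\le a_\gamma .$$

Wherever $\hat h_{t+1}=1$, we have $\hat g_{t+1}\ge1/2-\gamma$. At such a point, either $K^j\hat h_t\ge\gamma/2$ or $|\hat g_{t+1}-K^j\hat h_t|\ge1/3$. Lemma C.2 for the single component and Markov's inequality give $e_{t+1,j}\le e_{t,j}/2+3\eta_{t,j}$. Averaging over $j$ and using (C.2),
$$\mathrm{err}(\hat h_{t+1})\le\tfrac12\,\mathrm{err}(\hat h_t)+3(\eta+2\beta)\qquad(t\ge T).$$
Iterating proves the theorem. ∎

### C.4 Finite samples

In each round, draw $n$ fresh pairs $(X^{(i)},U^{(i)})$ and let $\hat g_{t+1}=\hat N/\hat p$, where
$$\hat N(v)=\frac1n\sum_i\hat h_t(U^{(i)})\,\varphi_\sigma(v-X^{(i)}),\qquad\hat p(v)=\frac1n\sum_i\varphi_\sigma(v-X^{(i)}).$$
This student minimizes the empirical square loss averaged over its input noise.

Condition on the earlier rounds. The mean of $\hat p$ is the density $p$ of $V$, and the mean of $\hat N$ is $N=p\,K\hat h_t$. Since $0\le\hat g_{t+1}\le1$,
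$$\int|\hat g_{t+1}-K\hat h_t|\,p\le\int|\hat N-N|+\int|\hat p-p|.$$
The right side has expectation at most $2C_0/\sqrt n$, where $C_0=\int(\mathbb E\varphi_\sigma(v-X)^2)^{1/2}dv$. This is finite under Assumption 3.2 because $X$ has sub-Gaussian tails.

Changing one sample changes the right side by at most $4/n$. By McDiarmid's inequality and a union bound, with probability $1-\delta$ the first $t$ rounds are all $\eta$-accurate with
$$\eta=\frac{2C_0+\sqrt{8\log(t/\delta)}}{\sqrt n}.$$
The conclusions of Theorems 3.4 and 3.5 at time $t$ use only those rounds.

## D Proof for the Multiclass Setting (Theorem 3.6)

Condition on the signal part of $b$ and absorb it into $h_0$. Diagonalize $\Sigma$ and rescale the spurious coordinates so that $V_2$ becomes a standard Gaussian $Z$. Then $K=K_1\otimes T_{\boldsymbol\rho}$, where $K_1$ is the kernel of $X_1$ and
$$T_rf(z)=\mathbb Ef\big(rz+\sqrt{1-r^2}\,\xi\big),\qquad\boldsymbol\rho_i=\frac{\Sigma_{ii}}{\Sigma_{ii}+\sigma^2}\le\rho .$$
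Operations on vectors are coordinatewise. The remaining shift, still called $b$, has independent coordinates with variances $\boldsymbol\omega_i^2=\omega^2/(\Sigma_{ii}+\sigma^2)$. By the choice of $t_0$, we have $\boldsymbol\omega^2\boldsymbol\rho^{-2t}\ge1$ for $t\ge t_0$.

**Step 1: Change of variables.** Let $H_t,G_t$ be the classifiers and probabilities of the run with $b=0$. Since $T_{\boldsymbol\rho}[f(\cdot+c)]=(T_{\boldsymbol\rho}f)(\cdot+c/\boldsymbol\rho)$, induction gives
$$g_t(v_1,z)=G_t(v_1,z+\boldsymbol\rho^{-t}b).$$
Define
$$\lambda_t^2=1+\boldsymbol\omega^2\boldsymbol\rho^{-2t},\qquad r_t=\frac{\boldsymbol\rho\,\lambda_{t+1}}{\lambda_t},\qquad f_t(v_1,z)=H_t(v_1,\lambda_tz),\qquad M_t=K_1\otimes T_{r_t}.$$
Then $r_t^2=1-(1-\boldsymbol\rho^2)/\lambda_t^2$, and hence
$$G_{t+1}(v_1,\lambda_{t+1}z)=M_tf_t(v_1,z).\tag{D.1}$$
In particular, $f_{t+1}$ selects the largest coordinate of $M_tf_t$.

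**Step 2: Agreement increases.** Let $A_t=\langle f_t,M_tf_t\rangle\in[0,1]$, where the inner product also sums over classes. The operator $M_{t-1}$ is positive semidefinite, and $\langle f_t-f_{t-1},M_{t-1}f_{t-1}\rangle\ge0$. Expanding the quadratic form gives $\langle f_t,M_{t-1}f_t\rangle\ge A_{t-1}$.

Expand $f_t$ in the orthonormal Hermite basis in $z$, with coefficients $f_{t,n}(v_1)$ for $n\in\mathbb N^{d_2}$. The operator $T_r$ multiplies the $n$th coefficient by $r^n=\prod_ir_i^{n_i}$. Put $w_{t,n}=\langle f_{t,n},K_1f_{t,n}\rangle\ge0$. Then
$$A_t-A_{t-1}\ge\langle f_t,(M_t-M_{t-1})f_t\rangle=\sum_n(r_t^n-r_{t-1}^n)\,w_{t,n}.\tag{D.2}$$

**Step 3: Dependence on the spurious feature.** Let $Z'$ be an independent copy of $Z$. The vectors $(Z+\boldsymbol\rho^{-t-1}b)/\lambda_{t+1}$ and $(Z'+\boldsymbol\rho^{-t-1}b)/\lambda_{t+1}$ are standard Gaussian, with coordinatewise correlation $q=1-\lambda_{t+1}^{-2}$. By (D.1), and (2.2) applied to $K_1$,
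$$R_{t+1}:=\mathbb E\|g_{t+1}(V_1,Z)-g_{t+1}(V_1,Z')\|^2\le2\sum_nr_t^{2n}(1-q^n)\,w_{t,n}.\tag{D.3}$$

**Step 4: Comparing the coefficients.** Let $t\ge t_0$ and $c=(1-\rho^2)^2/4$. We have
$$\lambda_t^2-\lambda_{t-1}^2=(1-\boldsymbol\rho^2)\boldsymbol\omega^2\boldsymbol\rho^{-2t}\ge(1-\boldsymbol\rho^2)\lambda_t^2/2 .$$
Therefore, coordinatewise,
$$\log\frac{r_t}{r_{t-1}}\ge\frac{r_t^2-r_{t-1}^2}2=\frac{(1-\boldsymbol\rho^2)(\lambda_t^2-\lambda_{t-1}^2)}{2\lambda_t^2\lambda_{t-1}^2}\ge\frac c{\lambda_{t+1}^2}.$$
Put $N=\sum_in_i\lambda_{t+1,i}^{-2}$, so that $1-q^n\le\min\{1,N\}$. Then
$$r_t^n-r_{t-1}^n\ge r_t^n(1-e^{-cN})\ge\frac c2\,r_t^n\min\{1,N\}\ge\frac c2\,r_t^{2n}(1-q^n).$$
By (D.2) and (D.3), $R_{t+1}\le(4/c)(A_t-A_{t-1})$. The sum over $t\ge t_0$ telescopes to at most $4/c=16/(1-\rho^2)^2$. ∎

## E Additional Missing Proofs

**Example 3.1 and optimality of (3.1).** Let $X_2\sim\mathcal N(0,1/\alpha)$ and $h_0=\mathbf 1\{x_2>0\}$. The one-dimensional kernel is $K_v=\mathcal N(\rho v,(1+\rho)\sigma^2)$. By induction, $h_t^\theta=\mathbf 1\{x_2>b_t\}$ with
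$$b_t=\frac{\sigma\sqrt{1+\rho}}{\rho}\,S_t\,\Phi^{-1}(\theta).$$
This proves the claims in Example 3.1. It also gives
$$u_t'(0)=\frac{\rho}{\sqrt{2\pi(1+\rho)}\,\sigma S_t},$$
which exceeds $1/(8\sigma S_t)$ when $\rho\ge1/2$. So (3.1) is optimal up to a factor of 4. Letting $\alpha\to0$ with $t$ fixed gives the same conclusion for the rate $1/t$.

**Example 3.2.** As $\sigma\to0$, we have $Q_\sigma(-1/2)\to0$ and $Q_\sigma(1/2)\to1$. Apply Lemma B.1.

**Example 3.3.** Let the label be 0, and rescale $V$ to be standard Gaussian. Then $K_z=\mathcal N(\rho z,\kappa^2)$ with $\kappa=\sqrt{1-\rho^2}<1$. Let $h_0$ be the indicator of $[-\epsilon,R]$, where $\epsilon=\Phi(-R)$. Its error is
$$1-\epsilon-\Phi(-\epsilon)\le\tfrac12-\epsilon+\epsilon/\sqrt{2\pi}<\tfrac12 .$$
As $R\to\infty$, the error tends to $1/2$ and the inconsistency tends to $\arccos(\rho)/\pi$.

We have $Kh_0(R)\to1$. Since $\Phi(-R/\kappa)=o(\epsilon)$, for large $R$ we also have
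$$Kh_0(-\epsilon)=\Phi\Big(\frac{(1-\rho)\epsilon}\kappa\Big)-\Phi\Big(-\frac{R+\rho\epsilon}\kappa\Big)>\frac12 .$$
The function $Kh_0$ is log-concave, so it exceeds $1/2$ on all of $[-\epsilon,R]$. Hence $h_t^{1/2}\ge h_0$ for all $t$ by induction, and the error never falls below its initial value. ∎
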